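# THE FACTOR TWO IN SIMULATED ANNEALING FOR THE GRAPHIC TRAVELING SALESMAN PROBLEM

Claude

*Autonomous unpublished manuscript*

## Abstract

We study simulated annealing with 2-opt moves for traveling salesman problems whose distances are those of a connected unweighted graph on $n$ vertices. From any starting tour, under any schedule with a sufficiently long and cold final phase, it finds a tour within a factor $2+\epsilon$ of optimal with high probability. For fixed $\epsilon$, the number of transitions needed is polynomial for graphs of bounded degree and quasi-polynomial for all graphs. It is polynomial for all graphs if the edge lengths first receive a tiny random perturbation.

The constant 2 is sharp already on the cycle. For large even $n$, every monotone schedule started from a random tour needs expected time $\exp(n^{\Omega(1)})$ to beat the ratio $2-2/n$. From a bad starting tour, such a delay holds with high probability under all adaptive re-annealing at temperatures below $n^{1-\theta}$, for fixed $\theta>0$.

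## Keywords

Simulated Annealing
Graphic Traveling Salesman Problem
Approximation Ratio
Markov Chain Hitting Times

## Introduction

In 1988, A. Charnes and M. Wolfe [1] extended the limit formula of Pincus [2] to functions with several global minima, and asked what a run of simulated annealing [3, 4] delivers when it does not deliver an optimum. Their test was a traveling salesman problem on a $2\times250$ grid with rectangular distances. This is a *graphic* instance: its distances are shortest path lengths in an unweighted graph. They drew attention to runs that pass back and forth among states of equal value, and they contrasted the factor 3/2 of Christofides [5] with the absence of any guarantee for annealing.

Hajek's theorem [6] settles convergence in unlimited time. Polynomial time guarantees are known for a few problems, such as matching [7] and minimum spanning trees [8]. For NP-hard problems they are scarce; see the account by Chen, Mikulincer, Reichman and Wein [9], who prove strong negative results for independent sets. Work on the traveling salesman problem includes exact solution of specially built instances [10] and behavior near equilibrium on random ones [11].

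On graphic instances, the only guarantees we know for annealing in subexponential time are those valid for every 2-opt local optimum. Zhong [12] bounds that ratio by a power of $\log n$, and one of his observations bounds it by the maximum degree. He also shows that $k$-opt has ratio $\Omega(\log n/\log\log n)$ for every fixed $k$.

Our basic result is that annealing with 2-opt moves has ratio $2+\epsilon$ on graphic instances, provided it ends with a long cold phase (Theorem 1). The time is $n^{O(\epsilon^{-1}\log D)}$ for maximum degree $D$. If ties between shortest paths are first broken by a small random perturbation, it is $n^{O(\epsilon^{-1}\log(1/\epsilon))}$ for every graph. The guarantee comes from the transitions between tours of equal length. These carry out improvements involving about $\log n$ moves, at only polynomial cost in the cases just named.

We then show on the cycle that 2 cannot be lowered. Theorem 2 treats adaptive re-annealing below temperature $n^{1-\theta}$ from a bad start. Theorem 3 treats the expected time of every monotone schedule from a random start. Thus, for graphs of bounded degree and monotone schedules, the infimum of the ratios attainable in polynomial expected time is exactly 2.

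Several tools are borrowed. Chains of reversals with one end held fixed go back to Lin and Kernighan [13] and Pósa [14], and reversals of Euler circuits to Kotzig [15]. We also use Awerbuch's ball growing [16], the path method for eigenvalues in the form given by Sinclair [17], and exponential drift estimates as in Hajek [18]. The bad tour on the cycle is that of Rosenkrantz, Stearns and Lewis [19].

## The Annealing Chain

Let $G$ be a connected simple graph on a set $V$ of $n\ge4$ cities, with positive edge lengths and shortest path distance $d$. A *tour* $x$ is a cyclic order of $V$, up to reversal. Its $n$ pairs of consecutive cities are called *links*, to distinguish them from edges of $G$. The length $|e|$ of a link is the distance between its ends, and $F(x)$ is the sum of these lengths.

A transition chooses uniformly one of the $P=\binom n2$ pairs of links. Orient the tour and write the pair as $(a,a'),(b,b')$. The proposed *move* replaces it by $\{a,b\},\{a',b'\}$, reversing a block of cities and changing $F$ by
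$$\Delta=d(a,b)+d(a',b')-d(a,a')-d(b,b').$$
The $n$ pairs of adjacent links leave the tour unchanged. The other pairs give distinct *neighbors* of $x$, and the neighbor relation is symmetric. This is the move of [3, 4]. The computations in [1] exchanged two cities instead.

Transition $t$ always accepts the move if $\Delta\le0$, and accepts it with probability $\exp(-\lambda_t\Delta)$ otherwise. Here $0\le\lambda_t\le\infty$, and $1/\lambda_t$ is the temperature. A schedule is *adaptive* if $\lambda_t$ may depend on the past of the run. A tour with no shorter neighbor is *2-optimal*.

Suppose that shortest paths from $a$ to $a'$ and from $b$ to $b'$ both pass through $u$ and then through $u'$, where $u=u'$ is allowed. Joining $a$ to $b$ through $u$, and $a'$ to $b'$ through $u'$, gives
$$(1)\qquad \Delta\le-2\,d(u,u').$$

## The Guarantee

**Theorem 1:** Let

(a) the edge lengths of $G$ be integers in $[W/2,W]$, where $W$ is a positive integer;

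(b) $0<\epsilon\le1/2$;

(c) $K$ be the maximum degree of $G$, or else $K=1/\epsilon$ if all shortest paths in $G$ are unique.

Put $N=W\lceil n^{C\epsilon^{-1}\log K}\rceil$, where $C$ is a sufficiently large absolute constant. Then:

(i) At temperature zero, from any tour, the expected number of transitions until $F\le(2+\epsilon)Wn$ is at most $N$.

(ii) Let $s\ge1$ be an integer. A run of fixed length whose last $2sN$ transitions have $\lambda_t\ge\lambda^*$ ends with $F\le(2+\epsilon)Wn$, except with probability at most $2^{-s}+2sNe^{-\lambda^*}$. The starting tour and the earlier schedule are arbitrary.

For unit lengths, $W=1$ and every tour has length at least $n$, so the ratio is $2+\epsilon$. Part (ii) applies to geometric cooling, and also to $\lambda_t=c\log t$ after a number of transitions polynomial in $N$.

**Proof:** Put
$$\eta=\epsilon/10,\qquad R=\lceil4\eta^{-1}\log n\rceil+1,\qquad J=4R+1.$$
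Fix $L>(2+\epsilon)Wn$ and let $S_L$ be the set of tours of length $L$. From each $x\in S_L$ we construct a random sequence of at most $2J$ moves which stays in $S_L$ until its last move reaches a shorter tour. We then show that no tour is used too heavily by these sequences.

*Step 1. A dense set of small diameter.* Replace each link of $x$ by a shortest path. Let $H$ be the multigraph of edges of the resulting closed walk. It has $m$ edges, where $(2+\epsilon)n<m\le n^2$. We claim that some nonempty $U\subseteq V$ satisfies
$$(2.1)\qquad d(u,v)\le2RW\quad\text{for all }u,v\in U,$$
$$(2.2)\qquad \text{each }v\in U\text{ has more than }2+\eta\deg_Hv\text{ edges of }H\text{ leading into }U.$$

Grow a ball in $H$ about any vertex, one layer at a time. Stop as soon as the number of edges leaving the ball is at most $\eta$ times the number inside. The first layer, if added, brings in at least one edge. Each later layer multiplies the number inside by more than $1+\eta$. The radius is therefore at most $1+\log m/\log(1+\eta)\le R$. Remove the ball and repeat in the remaining multigraph. This partitions $V$ into sets satisfying (2.1), with at most $\eta m$ edges between different sets.

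Delete those edges. Then repeatedly delete any vertex $v$ whose current degree is at most $2+\eta\deg_Hv$. If all vertices disappeared, we would have $m\le\eta m+2n+2\eta m$. This is impossible because $(1-3\eta)(2+\epsilon)>2$. Take for $U$ the surviving vertices of one set that has any.

*Step 2. Marked walks and flips.* A *marked walk* $\alpha$ is a walk in $G$ in which exactly one occurrence of every city is marked. Reading the marks in order gives a tour $x(\alpha)$. If $\alpha$ runs from $u$ to $v$ and has length $|\alpha|$, then
$$(3)\qquad F(x(\alpha))\le|\alpha|+d(u,v).$$

Let the final vertex $v$ occur at positions $p_1<\dots<p_q$. For $1\le i\le q$ define two *flips at $v$*:

- $\phi_i$ reverses the entries in positions $p_i,\dots,p_q$, carrying their marks along.
- $\phi_i'$ does the same only for the entries strictly between $p_i$ and $p_q$.

The two flips give the same underlying walk, and differ only in whether a mark at $p_i$ or $p_q$ changes places. Each is an involution. Each preserves the two ends of the walk, its multiset of edges, and $q$. Each reverses a block of consecutive marks, so it either leaves $x(\alpha)$ unchanged or replaces it by a neighbor.

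*Step 3. The sequence of moves.* Choose $v_0\in U$. We maintain a pair $(\alpha,\pi)$. At stage $j$, $\pi=v_0v_1\dots v_j$ is a walk with all vertices in $U$, and $\alpha$ is a marked walk from $v_0$ to $v_j$. The edges of $\alpha$ and $\pi$ together form $H$. Initially $\pi$ has no edges, and $\alpha$ is the closed walk of Step 1, started at $v_0$ and marked so that $x(\alpha)=x$.

By (3), every such pair satisfies
$$(4)\qquad F(x(\alpha))\le L-|\pi|+d(v_0,v_j)\le L.$$
Thus, as long as the tour has not become shorter, $\pi$ is a shortest path. In particular it has no repeated vertex.

Consider such a stage, with $v=v_j$ occurring $q$ times in $\alpha$. Between consecutive occurrences lie $q-1$ *loops*, numbered in order. Every edge of $H$ at $v$ is the first or last edge of a loop, with at most two exceptions: the edge by which $\alpha$ first enters $v$, and the last edge of $\pi$. Suppose $h_1$ first edges and $h_2$ last edges of loops join $v$ to $U$, and put $h=h_1+h_2$. By (2.2), $h>\eta\deg_Hv$. Hence $q\ge2$ and
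$$h\ge\eta(2q-2)\ge\eta q.$$

A *double flip* consists of some $\phi_i$ followed by some $\phi_{i'}$ or $\phi'_{i'}$. There are $2q^2$ of them. Call one *good* if afterwards the last entry of the walk is unmarked and the entry before it lies in $U$.

We count good double flips. The first edge of loop $l$ is still the first edge of a loop after $\phi_i$ for the $q-l$ values $i>l$. The last edge of loop $l$ becomes the first edge of a loop for the $l$ values $i\le l$. So the number of pairs $(i,i')$ such that, after $\phi_i$, loop $i'$ begins with an edge into $U$ is at least
$$(5)\qquad (1+\dots+h_1)+(1+\dots+h_2)\ge h^2/4\ge\eta^2q^2/4.$$
For each such pair, both $\phi_{i'}$ and $\phi'_{i'}$ make that edge the last edge of the walk. Only one occurrence of $v$ is marked, so at least one of the two leaves the last entry unmarked. Hence at least $\eta^2q^2/4$ double flips are good.

Perform a good double flip chosen uniformly at random. Then delete the last entry of $\alpha$ and append the deleted edge to $\pi$. The deletion does not alter the tour, and it produces a pair for stage $j+1$.

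A walk with $J$ edges has length at least $JW/2>2RW$. By (2.1), it is not a shortest path between vertices of $U$. So the tour becomes shorter within $2J$ flips. Cut the resulting sequence of tours at the first one that is not 2-optimal, and append a move to a shorter neighbor. Call the result $\Gamma_x$. It has at most $2J$ moves, some of which may be trivial.

*Step 4. The load on a tour.* We show that, for every $z\in S_L$,
$$(6)\qquad \sum_{x\in S_L}\Pr(z\in\Gamma_x)\le\rho,\qquad\text{where }\rho=n^{O(\epsilon^{-1}\log K)}.$$
It suffices to treat 2-optimal $z$. Any other $z$ can occur on $\Gamma_x$ only as $x$ itself or directly after one of its at most $P$ neighbors, which must then be 2-optimal.

Whenever a pair $(\alpha,\pi)$ has $F(x(\alpha))=L$, the closed walk formed by $\alpha$ and the reverse of $\pi$ has the same length as the tour. Therefore
$$(7)\qquad \text{its portion between any two consecutive marks is a shortest path.}$$

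First let $K$ be the maximum degree. Say that a link *covers* $v$ if some shortest path between its ends contains $v$. In an oriented 2-optimal tour, one link ends at $v$, and every other link covering $v$ has a shortest path leaving $v$ along some edge. By (1), two links cannot leave along the same edge, as observed in [12]. So at most $K+1$ links cover $v$.

If a flip at $v$ changes the tour within $S_L$, the two new links join the reversed block to the remaining cities. Their portions of the closed walk contain positions $p_i$ and $p_q$, so both cover $v$ by (7). Given $v$ and the resulting 2-optimal tour, there are thus at most $(K+1)^2$ possibilities for the preceding tour.

Successive flips take place at equal or adjacent vertices, and all tours preceding $z$ on $\Gamma_x$ are 2-optimal. Working backward from $z$, the number of possible $x$ is at most
$$\sum_{i=0}^{2J}n(K+1)^{3i}=n^{O(\epsilon^{-1}\log K)}.$$

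Now let shortest paths be unique, with no bound on degrees. Here the random choice in Step 3 offsets the number of ways of working backward. Put
$$\mu_j=\max_{(\alpha,\pi)}\ \sum_{x\in S_L}\Pr\big(\text{the construction from }x\text{ begins stage }j\text{ with }(\alpha,\pi)\big).$$
We have $\mu_0\le1$, since the initial pair determines $x$.

A pair at the beginning of stage $j+1$ determines the pair just before the deletion, and hence $q$. Since flips are involutions, each of the $2q^2$ double flips determines one possible pair at the beginning of stage $j$. By (5), that double flip had conditional probability at most $4/(\eta^2q^2)$, whatever $x$ was. Therefore
$$(8)\qquad \mu_{j+1}\le8\eta^{-2}\mu_j.$$
A pair reached after one or two flips of stage $j$ has at most $2q^2=n^{O(1)}$ possible origins at the beginning of that stage. Its total probability is thus at most $n^{O(1)}\mu_j$.

By (7) and uniqueness, $z$ determines the marked closed walk up to direction and starting position. For each $j$, at most $4n^2$ pairs therefore give the tour $z$. This count allows, when $j=0$, for a mark at the starting position to lie at either end of $\alpha$. The left side of (6) is then at most
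$$n^{O(1)}J\,(8\eta^{-2})^J=n^{O(\epsilon^{-1}\log(1/\epsilon))}.$$
This proves (6) in both cases.

*Step 5. The time to leave $S_L$.* Let $Q$ be the zero temperature transition matrix restricted to $S_L$. It is symmetric and substochastic. Extend a real function $f$ on $S_L$ by zero to shorter tours. Then
$$\langle f,(I-Q)f\rangle=P^{-1}\sum(f(y)-f(z))^2,$$
where the sum is over unordered pairs of neighbors with $\max(F(y),F(z))=L$.

By the Cauchy–Schwarz inequality, $f(x)^2$ is at most $2J$ times the sum of the squared increments of $f$ along $\Gamma_x$. A given pair of neighbors is used at most $2J$ times by $\Gamma_x$, and at least one of its members is in $S_L$. Taking expectations, summing over $x$ and using (6) gives
$$(9)\qquad \gamma\|f\|^2\le\langle f,(I-Q)f\rangle,\qquad \gamma=(4J^2\rho P)^{-1}.$$
The diagonal entries of $Q$ are at least $n/P$, so its eigenvalues are at least $-1+2n/P$. With (9), this gives $\|Q\|\le1-\gamma$.

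From any tour of $S_L$, the probability of still being in $S_L$ after $t$ transitions is therefore at most $\sqrt{n!}\,e^{-\gamma t}$. The expected time to leave is $O(\gamma^{-1}n\log n)$. At temperature zero $F$ never increases, and it takes at most $Wn^2$ values. Summing over $L$ proves (i).

By (i) and Markov's inequality, $2sN$ transitions at temperature zero fail with probability at most $2^{-s}$. An uphill move has $\Delta\ge1$. A run with $\lambda_t\ge\lambda^*$ and the same proposals thus departs from the zero temperature run with probability at most $2sNe^{-\lambda^*}$. This proves (ii).

Q.E.D.

Unique shortest paths can be arranged for any graph by changing its lengths by a relative amount $n^{-2}$.

**Corollary:** Let $G$ be any connected graph on $n\ge4$ vertices. Give its edges independent uniform integer lengths in $(n^7-n^5,\,n^7]$. With probability at least $1-1/n$, Theorem 1 applies with $N=n^{O(\epsilon^{-1}\log(1/\epsilon))}$. Any tour meeting its bound has length at most $(2+\epsilon)n+1$ in the original unit metric.

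**Proof:** The isolation lemma [20] states that if $M$ elements receive independent uniform weights from $B$ consecutive integers, then any nonempty family of subsets has a unique lightest member with probability at least $1-M/B$. Apply it to the paths between each pair of cities. The total failure probability is at most $\binom n2^2/n^5<1/n$. Now take $W=n^7$. A tour of perturbed length at most $(2+\epsilon)Wn$ has unit length at most $(2+\epsilon)n/(1-n^{-2})\le(2+\epsilon)n+1$.

Q.E.D.

## Some Examples

**A: Strict improvement does not suffice.** This variant of the constructions in [12, 21] shows that $k$-opt has no comparable guarantee, even in the polynomial cases of Theorem 1.

Fix $k\ge2$ and $b\ge2$. Take a connected $2b$-regular graph of girth greater than $6kb$, with any lengths in $[W/2,W]$. Cut an Euler circuit into $n$ blocks of $b$ consecutive visits. Each city is visited $b$ times, so by Hall's theorem we can mark one visit in each block and each city once. Consecutive marks are joined by trails of fewer than $2b$ edges, which are shortest paths because of the girth. The resulting tour has length at least $bnW/2$, while the optimum is less than $2nW$.

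Suppose that replacing at most $k$ links shortened this tour. The paths of the removed links have fewer than $2kb$ edges in all, so those of the added links have fewer than $4kb$. The sum of all these paths modulo 2 has even degrees and fewer edges than the girth, so it is empty. The removed paths are edge disjoint, so each of their edges occurs in an added path. This contradicts the supposed gain.

The tour is therefore $k$-optimal with ratio at least $b/4$, which can be made as large as we please. With unit or perturbed unit lengths, annealing reaches ratio $2+\epsilon$ from it in polynomial time.

**B: The cycle.** Let $G=C_n$ with unit lengths, so that the optimum is $n$. In a closed walk on $C_n$, all edge multiplicities have the same parity. Call a tour *even* if its links can be replaced by shortest arcs so that these multiplicities are even. The walk reaches every city, so it omits at most one edge. Hence
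$$(10)\qquad F(x)\ge2n-2\quad\text{for every even tour }x.$$

The tour $0,2,4,\dots,5,3,1$ of [19] is even and has links of length at most 2. Any tour with a link of length $n/2$ is also even, since either half of the cycle may be chosen for that link.

A move preserves evenness whenever the two removed arcs and the two added arcs together miss some edge of $C_n$, since the multiplicity of that edge does not change. In particular it does so if all four links are shorter than $n/4$.

## Re-Annealing on the Cycle

To leave the even tours, the chain must create a very long link. Transitions of equal cost can do this, so energy alone does not rule it out. However, far more moves split a long link than lengthen it.

**Theorem 2:** Let

(a) $0<\delta\le1/10$ be fixed and $G=C_n$, with $n$ sufficiently large;

(b) the schedule be adaptive, with all temperatures at most $T=n^{1-5\delta}$.

Then:

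(i) From any tour, with probability at least 1/2, the run reaches within $n^{1+9\delta}$ transitions a tour whose links are all shorter than $n^{1-\delta}$. If one link is *frozen*, meaning that proposals are drawn uniformly from pairs of the other links, the same holds for those other links.

(ii) From a tour whose links have length at most $n^{1-5\delta}$, all links remain shorter than $n/4$ for $\exp(n^\delta/10)$ transitions, except with probability at most $\exp(-n^\delta/10)$. On this event, if the starting tour is even, every tour visited in that period has length at least $2n-2$.

**Proof:** We use the following consequence of optional stopping. If $Y_t\ge0$, $Y_0\le B$, and every conditional expected increment of $Y_t$ is at most $B$, then
$$(11)\qquad \Pr\Big(\max_{s\le t}Y_s\ge y\Big)\le(t+1)B/y.$$

Put $r=n^{1-2\delta}$ and $\ell=n^{1-\delta}$. Constants may depend on $\delta$. If a link is frozen, omit it from $F$ and from all sums over links, and replace $P$ by $\binom{n-1}2$. Expectations of increments are conditional on the past.

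*Step 1. The total length.* Orient the tour and choose a shortest arc for each link. For each of the $2n$ directed edges of $C_n$, let $\sigma$ be the number of these arcs using it. The directed edges shared by two such arcs are consecutive. So (1) and the Cauchy–Schwarz inequality give
$$\sum_{\text{moves with }\Delta<0}|\Delta|\ \ge\ \sum\sigma(\sigma-1)\ \ge\ \frac{F^2}{2n}-F.$$

Consider a move on $e=(a,a')$ and $f=(b,b')$ with $|e|\ge|f|$. If $\Delta\le s$, then $d(a,b)\le2|e|+s$. Thus at most $4F+2ns$ moves have $\Delta\le s$. Grouping the uphill moves into the ranges $(j-1)T<\Delta\le jT$ gives
$$\sum_{\text{moves with }\Delta>0}\Delta\, e^{-\Delta/T}=O(TF+nT^2).$$
When $F\ge r^2/2$, this is $o(F^2/n)$, and also $F=o(F^2/n)$.

Always $|\Delta|\le n$. Moreover $e^u-1\le2u$ on $[0,1]$ and $e^u-1\le u/2$ on $[-1,0]$. The actual increment $\Delta F$ of a transition therefore satisfies
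$$(12)\qquad \mathbb E\,\Delta F\le-c\,n^{1-8\delta},\qquad \mathbb E\,e^{\Delta F/n}\le1\qquad\text{when }F\ge r^2/2.$$
By the first inequality, $F\le r^2/2$ is reached in expected time $O(n^{1+8\delta})$. From then on, (11) with $Y=e^{F/n}$ and $B=e^{1+r^2/(2n)}$ gives
$$(13)\qquad \Pr(F\text{ exceeds }r^2\text{ within }t\text{ transitions})\le(t+1)\exp(1-n^{1-4\delta}/2).$$

*Step 2. A potential for long links.* Put $p=\lceil3/\delta\rceil$ and
$$\psi(u)=\begin{cases}(u/\ell)^p,&0\le u\le\ell,\\ 1+p(u/\ell-1),&u\ge\ell,\end{cases}\qquad \psi_0=\min(\psi,1),\qquad \Psi=\sum_e\psi(|e|).$$
The function $\psi$ is increasing, convex and superadditive. It satisfies $pu/\ell-p\le\psi(u)\le pu/\ell$ and $\psi(u)\le(u/\ell)^p$. We claim that, for some $c_1>0$,
$$(14)\qquad \mathbb E\,\Delta\Psi\le\mathbb E\,(e^{\Delta\Psi}-1)\le(2-c_1r\Psi)/P\qquad\text{when }F\le r^2.$$
The first inequality is immediate. For the second, we sum $e^{\Delta\Psi}-1$ over moves, weighted by their acceptance probabilities. Assign each move to its longer link $e=(a,a')$, and call the other link $f=(b,b')$. Since $F\le r^2$, at most $r$ links are longer than $r$.

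A move with $\Delta>r$ is accepted with probability at most $\exp(-n^{3\delta})$ and has $\Delta\Psi\le pn^\delta$. All such moves together contribute $o(1)$.

For a move with $\Delta\le r$, superadditivity and the bounds on $\psi$ give
$$(15)\qquad \Delta\Psi\le\psi(|e|+|f|+r)-\psi(|e|)-\psi(|f|)\le3^p\,\psi_0(\max(|e|,r)).$$
Here we use the power bound when $|e|\le\ell$. Otherwise the linear bounds show that the middle expression is at most $3p$.

Suppose in addition that $|f|\le r$ and that the new links have lengths $u_1\ge u_2\ge8r$. Then $|e|\ge u_1+u_2-2r$, so by convexity
$$\psi(|e|)\ge\psi(u_1)+\psi'(u_1)(u_2-2r).$$
Writing $\bar u=\min(u_2,\ell)\ge8r$, we also have
$$\psi(u_2)=\psi'(u_2)\big(u_2-(1-1/p)\bar u\big)\le\psi'(u_1)(u_2-\bar u/2).$$
Since $\psi'(u_2)\bar u=p\,\psi_0(u_2)$, these combine to give
$$(16)\qquad \Delta\Psi\le\psi'(u_1)(2r-\bar u/2)\le-\psi'(u_2)\bar u/4\le-\psi_0(u_2).$$

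So a move with $\Delta\le r$ can increase $\Psi$ only if $|f|>r$, $d(a,b)<8r$ or $d(a',b')<8r$. For each $e$ there are at most $33r$ such moves. By (15), they contribute $O\big(r\,\psi_0(\max(|e|,r))\big)$.

Now let $|e|\ge100r$. At least $|e|/3-r-2\ge|e|/4$ cities $b$ in the middle third of the arc of $e$ have an unfrozen outgoing link of length at most $r$. The corresponding moves have $\Delta\le0$ by (1), so they are accepted. Both new links have length at least $|e|/4$. By (16), each such move has $\Delta\Psi\le-4^{-p}\psi_0(|e|)$. Together they contribute at most $-c|e|\psi_0(|e|)$.

Choose a large constant $C_1$. Each link with $|e|>C_1r$ then has net contribution at most
$$-\tfrac c2\,|e|\,\psi_0(|e|)\le-c_1r\,\psi(|e|).$$
For the remaining links, $\psi(\max(|e|,r))=O(n^{-3})$. Their total positive contribution is $o(1)$, and so is their share of $r\Psi$. This proves (14).

*Step 3. Conclusion.* For (i), Markov's inequality shows that $F\le r^2/2$ is reached within $n^{1+9\delta}/2$ transitions with probability $1-o(1)$. Run $t=\lceil n^{1+3\delta}\rceil$ more transitions, and let $A$ be the event that $F\le r^2$ throughout. By (13), $\Pr(A)=1-o(1)$. Iterating (14) gives
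$$\mathbb E\,[\Psi\,1_A]\le pn^2(1-c_1r/P)^t+2/(c_1r)=o(1).$$
So with probability $1-o(1)$ we have $\Psi<1$, and all links counted in $\Psi$ are shorter than $\ell$.

For (ii), initially $F\le r^2/2$ and $\Psi\le1$. Let $Y=e^\Psi$, stopped when $F$ first exceeds $r^2$. By (14), its expected increment is nonpositive when $\Psi\ge1$ and at most 1 otherwise. A link of length at least $n/4$ forces $\Psi\ge n^\delta/4$. By (11) and (13), such a link appears within $t$ transitions with probability at most
$$(t+1)\big(3\exp(-n^\delta/4)+\exp(1-n^{1-4\delta}/2)\big).$$
Taking $t=\lceil\exp(n^\delta/10)\rceil$ gives the stated bound. The last assertion follows from Example B.

Q.E.D.

## Arbitrary Cooling from a Random Tour

A schedule may begin hot enough to erase its starting tour. Even then it cannot beat the factor 2 in polynomial expected time. Sasaki and Hajek [7] proved a statement of this form for finding an exact maximum matching.

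**Theorem 3:** Let

(a) $G=C_n$, with $n$ even and sufficiently large;

(b) the starting tour be uniformly random;

(c) $0\le\lambda_1\le\lambda_2\le\dots\le\infty$ be any deterministic schedule.

Then the first time $\tau$ at which $F<2n-2$ satisfies $\mathbb E\,\tau\ge\exp(n^{1/4000})$.

**Proof:** Put $\kappa=1/3000$. Let $t_1$ and $t_2$ be the numbers of transitions with temperature above $n^{1-30\kappa}$ and above $n^{1/2}$, respectively. Then $t_1\le t_2\le\infty$.

*Step 1. Short tours are not found while the chain is hot.* Let $S$ count the links of length at most 3. If $F<2n$, then $S>2n/3$. There are $3n$ pairs of cities at distance at most 3, and each can be made a link by at most two moves. So at most $6n$ moves increase $S$, each by at most 2.

Suppose $S\ge n/3$. Cut the cycle into at most $2\sqrt n$ arcs of at most $\sqrt n$ cities each. By convexity, $\Omega(n^{3/2})$ pairs of links $(a,a'),(b,b')$ counted by $S$ have $a$ and $b$ in the same arc. Only $O(n)$ of these pairs have $d(a,b)<10$. Each of the others gives a move that lowers $S$ by 2 and has $\Delta\le2\sqrt n+6$. Up to time $t_2$, such a move is accepted with probability at least $e^{-3}$. Hence $\mathbb E\,e^{\Delta S}\le1$ whenever $S\ge n/3$.

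The random starting tour has $\mathbb E\,S=O(1)$, so initially $S<n/3$ with probability $1-o(1)$. Applying (11) with $Y=e^S$ and $B=e^{2+n/3}$ gives
$$(17)\qquad \Pr\big(\tau\le\min(t_2,e^{n/4})\big)=o(1).$$
This proves the theorem if $t_2\ge\exp(n^\kappa/20)$. From now on assume $t_2<\exp(n^\kappa/20)$.

*Step 2. Keeping the parity undecided.* We first show that, with probability at least $n^{-2}\exp(-n^{30\kappa})$, we have $\tau>t_1$ and the tour at time $t_1$ contains the link $\{0,n/2\}$. Any tour with this link is even and satisfies (10).

If $t_1=0$, the link is present with probability $2/(n-1)$. If $t_1\ge1$, then $\tau>t_1-1$ with probability at least 1/2 by (17). Some proposal at transition $t_1$ creates or keeps the link, and it is accepted with probability at least $\exp(-n^{30\kappa})$.

Each later proposal avoids this link with probability $1-2/n$, whatever the tour. Conditional on avoiding it, the run is the frozen chain of Theorem 2(i). Apply that result with $\delta=6\kappa$. With probability at least $\frac12\exp(-3n^{54\kappa})$, the link survives until all other links are shorter than $\ell=\lceil n^{1-6\kappa}\rceil$.

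*Step 3. Fixing the parity.* Choose for the long link the half of the cycle that makes all multiplicities even. Number this half from $0$ to $n/2$.

While the long link $(a,n/2)$ has length greater than $3\ell$, orient the tour so that this link leaves $a$. Make the move that pairs it with the link $(b,b')$ leaving $b=a+2\ell$. By (1), the move is accepted. It produces a link $\{a,b\}$ of length $2\ell$ and a new long link $\{b',n/2\}$.

The successive cities $b$ increase, and none is an end of a link created by an earlier move of this procedure. So each link $(b,b')$ is one of the original links shorter than $\ell$. All four arcs of the move therefore lie in the chosen half, and evenness is preserved. The long link loses more than $\ell$ of its length at each move.

After at most $n^{6\kappa}$ prescribed proposals, each of probability $1/P$, we have an even tour with all links at most $3\ell\le n^{1-5\kappa}$. Combining this with Step 2, such a tour is reached at a time between $t_1$ and $\tau$ with probability at least $\exp(-n^{55\kappa})$.

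*Step 4. Further cooling deepens the trap.* By Theorem 2(ii) with $\delta=\kappa$, the tour then stays even for $\exp(n^\kappa/10)$ transitions with probability $1-o(1)$. By our bound on $t_2$, this period includes $n^2$ consecutive transitions after time $t_2$.

Apply Theorem 2(i) to those transitions with $\delta=1/10$. With conditional probability at least 1/3, the run reaches, before $\tau$, an even tour whose links are all shorter than $n^{9/10}$. Now apply Theorem 2(ii) with $\delta=1/50=60\kappa$. We obtain
$$\mathbb E\,\tau\ge\tfrac14\exp\big(n^{60\kappa}/10-n^{55\kappa}\big)\ge\exp(n^{1/4000}).$$

Q.E.D.

## Guarantees Versus Individual Sample Runs

Theorem 1 is a statement about a single run. It does not require the chain to approach its Gibbs distribution, or even to mix among the tours of one length. It uses only the fact that above $(2+\epsilon)Wn$ the transitions of equal value soon lead to an exit. The exponents we obtain are far too large to guide practice.

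Three questions remain open here.

1. For exactly unit lengths and unbounded degree, our time bound is quasi-polynomial. A long link may then stand for very many shortest paths, and the count following (8) fails. We do not know whether the true time is polynomial.
2. Theorem 3 bounds an expectation by way of a rare event, while Theorem 2 needs a suitable start and a ceiling on the temperature. Neither excludes a better ratio from repeated independent random starts.
3. The proofs use block reversals, and say nothing about the exchange of two cities used in [1].

For graphs of bounded degree, annealing with 2-opt moves and a monotone schedule can thus guarantee every ratio above 2 in polynomial expected time, and no ratio below 2. In particular it cannot match the guarantee of Christofides.
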